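# Topological derivative of a quasistatic contact problem: a counterexample and a short proof of a corrected formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Myśliński (2012) stated a formula for the topological derivative of a normal contact stress functional in plane quasistatic elasticity with unilateral contact and Tresca friction. We show that the statement is false, so that no proof at full strength exists. One term has the wrong sign, and the formula ignores earlier slip. For a circular hole in a homogeneous isotropic region, and a weight vanishing on the clamped boundary, a single test function gives the sign-corrected formula up to an explicit contact remainder. We prove that the remainder is negligible under additional assumptions: the contact boundary has a Lipschitz normal, the contact and friction laws hold strictly outside finitely many points, and the current stick zone has always been strictly stuck. In continuous time we also impose a quantitative condition that the contact zone does not advance, and we exclude a null set of times.

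**Keywords:** quasistatic contact problem, elasticity, Tresca friction, topological derivative.

## 1. Introduction

Let an elastic body occupy a domain $\Omega\subset\mathbb R^2$, and let a functional measure its performance. The topological derivative is the change of this functional, per unit of removed area, caused by a small hole. For linear elasticity it was established by Sokołowski and Żochowski (1999) and by Garreau *et al.* (2001).

Static contact problems were treated by Sokołowski and Żochowski (2005) and, with given friction, by Lopes *et al.* (2017). The usual route combines an expansion of the Steklov–Poincaré operator with conical differentiability in the sense of Mignot (1976). Friction makes the second step delicate. Christof and Wachsmuth (2017) showed that the set of admissible friction forces is not polyhedric. Brokate and Christof (2025) showed that rate-independent evolutions can fail to be directionally differentiable even in finite dimensions.

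The quasistatic case is the subject of Myśliński (2012), whose equations we quote as (M1), (M2), and so on. The main result there is Lemma 1, with the formula (M46). Its proof discretizes time, differentiates twice with respect to the radius of the hole, inserts expansions of the state, and lets the time step tend to zero. There are two errors that affect the result:

- The sign of the body force term changes between (M70) and (M78).
- The linearization (M67) of the friction law (M60) treats the displacement of the previous step as independent of the hole.

The second error cannot be repaired under the original hypotheses. In Proposition 1, (M46) gives zero with either sign, while the true derivative is positive. **Our positive results therefore fall short of the original statement.**

Theorem 1 gives the corrected formula with an exact remainder. Its proof needs no time discretization, shape derivative or expansion of the state. Theorem 2 removes the remainder under hypotheses on the unperturbed problem alone, using no differentiability theory for variational inequalities.

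Several ideas are borrowed. Correcting the test function instead of the solution goes back to Tartar (see Tartar, 2009). It was used for small inclusions by Capdeboscq and Vogelius (2003) and Beretta *et al.* (2012). Our corrector is Kirsch's classical solution for a circular hole (see Muskhelishvili, 1953). The stability estimate follows the energy method of Mielke and Theil (2004), and the identification of weak limits through complementarity follows Mignot (1976). A different simplified derivation, for transmission problems, is due to Gangl and Sturm (2020).

Section 2 states the problem. Section 3 contains the two theorems, the counterexample and an optimality condition.

We write $I=(0,\mathcal T)$, and a dot denotes the time derivative. The scalar normal and tangential components of $v$ are $v_N$ and $v_T$. Constants $C$ do not depend on the radius of the hole.

## 2. Problem formulation

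Let $\Omega$ be a bounded Lipschitz domain. Its boundary is divided into a clamped part $\Gamma_0$ of positive measure, a loaded part $\Gamma_1$ and a contact part $\Gamma_2$. The loads are $f\in H^1(I;L^2(\Omega;\mathbb R^2))$ and $p\in H^1(I;L^2(\Gamma_1;\mathbb R^2))$.

The stress $\sigma(v)$ is obtained from the strain $\varepsilon(v)$ through a bounded, symmetric, uniformly elliptic tensor. Holes are made in an open set $\Omega'\subset\Omega$ in which
$$E\,\varepsilon=(1+\nu)\sigma-\nu(\operatorname{tr}\sigma)\mathrm{Id}$$
with constant $E$ and $\nu$. This plane stress law is implicit in (M46) and (M73).

### 2.1. Variational formulation

Set
$$F=\{v\in H^1(\Omega;\mathbb R^2):v=0\text{ on }\Gamma_0\},\qquad K=\{v\in F:v_N\le0\text{ on }\Gamma_2\},$$
$$a(u,v)=\int_\Omega\sigma(u):\varepsilon(v),\qquad L(v)=\int_\Omega f\cdot v+\int_{\Gamma_1}p\cdot v .$$
By Korn's inequality, $\|v\|=a(v,v)^{1/2}$ is an equivalent norm on $F$. Let $F_0=\{v\in F:v=0\text{ on }\Gamma_2\}$. Let $H$ be its orthogonal complement, and $P$ the orthogonal projection onto $H$.

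A *solution* consists of a displacement $u\in H^1(I;F)$, a normal reaction $N(t)\in F^*$ and a tangential traction $\tau(t)\in L^\infty(\Gamma_2)$. For every $t\in\bar I$ they satisfy
$$\langle R,v\rangle:=a(u,v)-L(v)=\langle N,v\rangle+\int_{\Gamma_2}\tau v_T\qquad\forall v\in F,\tag{1}$$
$$u\in K,\qquad \langle N,v\rangle\ge0=\langle N,u\rangle\quad\forall v\in K,\qquad|\tau|\le1.\tag{2}$$
The friction law and the initial condition are
$$\tau\dot u_T+|\dot u_T|=0\ \text{ for a.e. }t,\qquad \tau(0)u_T(0)+|u_T(0)|=0.\tag{3}$$
This is the weak form of (M7)–(M11) and (M28), with the initial compatibility condition (M25) for Tresca friction. By (2), $\langle N,v\rangle$ depends only on $v_N|_{\Gamma_2}$. Hence $R$ vanishes on $F_0$.

We also consider the *incremental problem* (M61)–(M62) on a fixed finite grid $0=t_0<t_1<\cdots$. Here (1), (2) and the first equation of (3) hold at each $t_j$. The dot then means an increment: $\dot u(t_j)=u(t_j)-u(t_{j-1})$, with $u(t_{-1})=0$. The step $j=0$ is the static problem, and it coincides with the initial condition above.

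### 2.2. Topology optimization problem

The functional to be minimized is
$$J_\phi(\Omega)=\langle N(t),\phi\rangle ,$$
which is the weak form of $\int_{\Gamma_2}\sigma_N\phi_N$. We take $\phi\in F$, as the Green formula (M63) requires. Admissible domains lie between two fixed sets. They obey upper bounds on volume, perimeter and the number of components of the complement.

At time $t$, define the contact zone $A=\{u_N(t)=0\}\subset\Gamma_2$, the stick zone $S=\{|\tau(t)|<1\}\subset\Gamma_2$, and
$$V=\{v\in F:\ v_N=0\text{ a.e. on }A,\ \ v_T=0\text{ a.e. on }S\}.$$
The *adjoint state* $w=\phi+r\in F$ is defined by
$$r_N=0\text{ on }A,\qquad w_T=0\text{ on }S,\qquad a(w,v)=0\quad\forall v\in V.\tag{4}$$
Every solution of (M52)–(M53) with $\rho=0$ satisfies (4). By the projection theorem, (4) has exactly one solution as soon as some element of $F$ meets its two boundary conditions. Since $F_0\subset V$, we have $w\in H$.

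## 3. Topological sensitivity analysis

Let $x_0\in\Omega'$ be a Lebesgue point of $f$ and $\sigma(u)$, regarded as functions of $x$ with values in $H^1(I)$. In the incremental problem, let it be a Lebesgue point of each $f(t_j)$ and $\sigma(u(t_j))$. Almost every point of $\Omega'$ qualifies.

Take $x_0$ as the origin, write $B_\rho=\{|x|<\rho\}$, and fix $\rho_0$ with $\bar B_{2\rho_0}\subset\Omega'$. For $\rho<\rho_0$ put
$$\Omega_\rho=\Omega\setminus\bar B_\rho,\qquad h=\pi\rho^2 .$$
Define $a_\rho$, $L_\rho$ and $\|\cdot\|_\rho$ by integrating over $\Omega_\rho$ instead of $\Omega$. Let $(u_\rho,N_\rho,\tau_\rho)$ be any solution in $\Omega_\rho$ with a traction-free hole, and let $R_\rho$ be its reaction. Uniqueness is not assumed. We write $\Delta N=N_\rho-N$, and likewise $\Delta R$ and $\Delta\tau$.

**Definition 1.** The *topological derivative* at time $t$ is
$$TJ_\phi(\Omega,x_0)=\lim_{\rho\to0^+}\frac{J_\phi(\Omega_\rho)-J_\phi(\Omega)}{h}.$$

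Fields on $\Omega_\rho$ vanishing on $\Gamma_0$ can be extended into the hole by a linear operator such that
$$\|v\|\le C\|v\|_\rho .\tag{5}$$
Indeed, on the ring $1<|x|<2$, subtract the $L^2$-projection onto rigid motions, apply a fixed $H^1$ extension, and add the rigid motion back. Korn's inequality bounds the $L^2$ norm of the strain in the disc by that in the ring. This bound is invariant under scaling.

### 3.1. Topological derivative form

For a symmetric matrix $\Sigma$ let $\mathbb P\Sigma=(4\Sigma-(\operatorname{tr}\Sigma)\mathrm{Id})/E$. Define $\ell=\ell(t)\in F^*$ by $\ell=0$ on $F_0$ and
$$\ell(w)=\big[f\cdot w-\sigma(u):\mathbb P\sigma(w)\big](x_0),\qquad w\in H.$$
Elements of $H$ solve the homogeneous Lamé system in $\Omega'$. Interior regularity gives $\|w\|_{C^2(\bar B_{\rho_0})}\le C\|w\|$, so $\ell$ is well defined.

Let $a_v$ and $b_v$ be the sum and the difference of the principal stresses of $v$. Let $\delta$ be the angle between the first principal directions of $\sigma(u)$ and $\sigma(w)$. Then $2\,\sigma(u):\sigma(w)=a_ua_w+b_ub_w\cos2\delta$, and hence
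$$\ell(w)=\Big[f\cdot w-\frac1E\big(a_ua_w+2b_ub_w\cos2\delta\big)\Big](x_0).\tag{6}$$
For $w=\phi+r$, this is (M46) with the sign of the first term corrected.

We first cut the hole while holding $\Gamma_2$ fixed. Put
$$Y_\rho(v)=\int_{B_\rho}\big(f\cdot v-\sigma(u):\varepsilon(v)\big)=a_\rho(u,v)-L_\rho(v)-\langle R,v\rangle .$$
For $v\in F_0$ this depends only on $v|_{\Omega_\rho}$. The Lax–Milgram theorem therefore gives $d\in F_0$, extended as in (5), such that the functional $\ell_\rho$ defined by
$$h\,\ell_\rho(v)=a_\rho(d,v)+Y_\rho(v)$$
vanishes on $F_0$. Taking $v=d$ yields
$$\|d\|\le Cm_\rho,\qquad m_\rho:=\|f\|_{L^2(B_\rho)}+\|\sigma(u)\|_{L^2(B_\rho)}.\tag{7}$$
Let $e=u_\rho-u-d$ on $\Omega_\rho$, again extended as in (5). Then $e=u_\rho-u$ on $\Gamma_2$, and
$$\Delta R=a_\rho(e,\cdot)+h\,\ell_\rho .\tag{8}$$

**Lemma 1.** *As $\rho\to0$, $\ell_\rho\to\ell$ in $H^1(I;F^*)$, and hence uniformly in time. In the incremental problem, $\ell_\rho(t_j)\to\ell(t_j)$ in $F^*$ for each $j$.*

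*Proof.* Write vectors as complex numbers, with $z=x_1+ix_2=|z|e^{i\theta}$. Put $G=E/(2+2\nu)$ and $\kappa=(3-\nu)/(1+\nu)$. The Kolosov–Muskhelishvili formulae (Muskhelishvili, 1953) state that holomorphic functions $\psi_1,\psi_2$ generate a solution $v$ of $\operatorname{div}\sigma(v)=0$, with
$$2Gv=\kappa\psi_1-z\overline{\psi_1'}-\overline{\psi_2},\qquad \sigma(v)z=-i\,\partial_\theta\big(\psi_1+z\overline{\psi_1'}+\overline{\psi_2}\big).\tag{9}$$

Let $w\in H$ with $\|w\|=1$, and let $\Sigma=\sigma(w)(0)$. Write $\Sigma z=\alpha_1z+\alpha_2\bar z$, where $\alpha_1=\frac12\operatorname{tr}\Sigma$. On $|z|\ge1$ let $k$ be the field generated by
$$\psi_1=\alpha_2z^{-1},\qquad\psi_2=\alpha_2z^{-3}-\alpha_1z^{-1}.$$
Then $k=O(|z|^{-1})$ and $\nabla k=O(|z|^{-2})$. On the unit circle, (9) gives
$$\sigma(k)z=-\Sigma z,\qquad Ek=(1+\nu)\alpha_1z+(3-\nu)\alpha_2\bar z .$$
Extend $k$ to the disc by the last formula. Hooke's law gives $E\,\varepsilon(w)(0)z=(1-\nu)\alpha_1z+(1+\nu)\alpha_2\bar z$. Since $E\,(\mathbb P\Sigma)z=2\alpha_1z+4\alpha_2\bar z$, we obtain
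$$\varepsilon(w)(0)+\varepsilon(k)=\mathbb P\Sigma\quad\text{in }|z|<1.\tag{10}$$

Fix $\chi\in C_c^\infty(B_{2\rho_0})$ equal to $1$ on $B_{\rho_0}$, and set $k_\rho(x)=\chi(x)\,\rho\,k(x/\rho)$. Since $k_\rho\in F_0$,
$$h\,\ell_\rho(w)=a_\rho(d,w+k_\rho)+Y_\rho(w+k_\rho).\tag{11}$$

Consider the first term. As $a(d,w)=0$, we have $a_\rho(d,w)=-\int_{B_\rho}\sigma(w):\varepsilon(d)$. In $\Omega_\rho$, the field $\operatorname{div}\sigma(k_\rho)$ is supported in $\rho_0\le|x|\le2\rho_0$, where it is $O(\rho^2)$. Green's formula, applied outside and then inside the hole, gives
$$a_\rho(d,k_\rho)=\int_{\partial B_\rho}\Sigma\frac{x}{\rho}\cdot d+O(h\|d\|)=\int_{B_\rho}\Sigma:\varepsilon(d)+O(h\|d\|).$$
Since $|\sigma(w)-\Sigma|\le C\rho$ in $B_\rho$, the Cauchy–Schwarz inequality and (7) show that the first term of (11) is $O(hm_\rho)$.

For the second term, note that in $B_\rho$ we have $w+k_\rho=w(0)+O(\rho)$. By (10), we also have $\varepsilon(w+k_\rho)=\mathbb P\Sigma+O(\rho)$ there. Therefore
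$$\Big|\ell_\rho(w)-\frac1h\int_{B_\rho}\big(f\cdot w(0)-\sigma(u):\mathbb P\Sigma\big)\Big|\le Cm_\rho ,$$
uniformly in $w$. By linearity, the same estimate holds for $\dot\ell_\rho$, with $(\dot u,\dot f)$ in place of $(u,f)$. Both right-hand sides tend to zero in $L^2(I)$. The means of $f$ and $\sigma(u)$ over $B_\rho$ converge in $H^1(I)$ by the choice of $x_0$. In the incremental problem, apply the estimate at each $t_j$. ■

**Theorem 1.** *In either problem, at every time and for every $w=\phi+r\in H$,*
$$J_\phi(\Omega_\rho)-J_\phi(\Omega)=h\,\ell(w)+Q_\rho+o(h),$$
*where*
$$Q_\rho=a_\rho(e,w)-\langle\Delta N,r\rangle-\int_{\Gamma_2}\Delta\tau\,w_T .\tag{12}$$
*In particular, $TJ_\phi(\Omega,x_0)$ exists and equals (6) if and only if $Q_\rho=o(h)$.*

*Proof.* By (1),
$$\langle\Delta N,\phi\rangle=\langle\Delta R,w\rangle-\langle\Delta N,r\rangle-\int_{\Gamma_2}\Delta\tau\,w_T.$$
Insert (8) and apply Lemma 1. ■

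### 3.2. The contact remainder

From now on, assume that the normal on $\Gamma_2$ extends to a Lipschitz field $n$ on $\bar\Omega$. Then $\Pi v=(v\cdot n)n$ defines a bounded operator on $F$, and $N=R\circ\Pi$. In particular, $N\in H^1(I;F^*)$ in continuous time. The adjoint state exists, because $\Pi\phi$ meets the boundary conditions in (4).

**Definition 2.** A time $t\in I$ is *regular* if, for some finite set $Z\subset\partial\Omega$, the set $\bar\Gamma_2\setminus Z$ is covered by countably many open arcs $\gamma\subset\Gamma_2$ with the following two properties. The constant $c\in(0,t)$ may depend on the arc.

1. Either $u_N\le-c$ on $\gamma$ throughout $[t-c,t]$ (a *gap arc*), or $\langle N,v\rangle\ge c\int_\gamma|v_N|$ for all $v\in K$ throughout $[t-c,t]$ (a *contact arc*).
2. Either $\pm\dot u_T\ge c$ a.e. on $\gamma\times(t-c,t)$ with a fixed sign (a *slip arc*), or $|\tau|\le1-c$ on $\gamma$ throughout $[0,t]$ (a *stick arc*).

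For a grid time $t$ of the incremental problem, allow any $c>0$, replace the intervals from $t-c$ to $t$ by $\{t\}$, and replace $[0,t]$ by its grid points.

The condition on contact arcs is the weak form of $\sigma_N\le-c$, and it forces $u_N=0$ there. On a slip arc $\tau=\mp1$. In continuous time this holds at every time of $[t-c,t]$, because $\int_{\Gamma_2}\tau v_T=\langle R,v-\Pi v\rangle$ is continuous in time. Thus, up to null sets, $A$ is the union of the contact arcs and $S$ is the union of the stick arcs.

In continuous time we also assume that, for some nonnegative $\beta\in L^1(0,t)$ and a.e. in $(0,t)$,
$$\dot u+\beta u\in K,\qquad\langle\dot N,v\rangle\le\beta\langle N,v\rangle\quad\forall v\in K.\tag{13}$$
This means $\dot u_N\le\beta|u_N|$ and $-\dot\sigma_N\le\beta|\sigma_N|$. It allows the contact zone to recede but not to advance.

**Theorem 2.** *Let the normal on $\Gamma_2$ be Lipschitz, and let $w$ solve (4). Then $TJ_\phi(\Omega,x_0)$ exists and equals (6)*

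*(i) in the incremental problem, at every regular grid time;*

*(ii) in the quasistatic problem, at almost every regular time $t$ for which (13) holds.*

The proof uses the quantities
$$g=-\langle\Delta N,e\rangle=\langle N_\rho,u\rangle+\langle N,u_\rho\rangle,\qquad D=-\int_{\Gamma_2}\Delta\tau\,\dot e_T,\qquad W=\int_{\Gamma_2}|\dot u_T||\Delta\tau| .$$
Both terms of $g$ are nonnegative. By the friction law,
$$-\Delta\tau\,\dot e_T=(|\dot u_{\rho T}|+\tau\dot u_{\rho T})+(|\dot u_T|+\tau_\rho\dot u_T).$$
The second bracket is nonnegative and equals $\Delta\tau\,\dot u_T$. Moreover, $\dot u_T=0$ where $|\tau|<1$. Hence
$$D\ge\int_{\Gamma_2}(1-|\tau|)|\dot e_T|+W.\tag{14}$$
Let $D_0$ be the value of $D$ for the initial static step, in which $\dot e$ means $e(0)$.

**Lemma 2.** *In the incremental problem, $\|e\|^2+g+D\le Ch^2$ at each grid time. In the quasistatic problem, (13) implies*
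$$\sup_{[0,t]}\big(\|e\|^2+g\big)+D_0+\int_0^tD\le Ch^2 .$$

*Proof.* Write $e_j=e(t_j)$, with $e_{-1}=0$. Test (8) at $t_j$ with $e_j-(e_{j-1}-\Pi e_{j-1})$. This field has the normal component of $e_j$ and the tangential component of $e_j-e_{j-1}$. Since $\ell_\rho$ is bounded,
$$\|e_j\|_\rho^2+g+D\le C(\|e_j\|+h)(\|e_{j-1}\|+h).$$
The first claim follows from (5) by induction. The case $j=0$ also bounds the initial values in the quasistatic problem.

In continuous time, $s'\mapsto\langle N(s),u(s')\rangle$ is minimal at $s'=s$. Thus $\langle N,\dot u\rangle=0$ a.e., and likewise $\langle N_\rho,\dot u_\rho\rangle=0$. Testing (8) with $\dot e$ now gives
$$\frac{\mathrm d}{\mathrm ds}\Big[\tfrac12\|e\|_\rho^2+h\,\ell_\rho(e)+\langle N,u_\rho\rangle\Big]+D=h\,\dot\ell_\rho(e)+\langle\dot N,u_\rho\rangle-\langle N_\rho,\dot u\rangle .$$
By (13), the last two terms together are at most $\beta g$. By (8), $g=-\langle\Delta R,\Pi e\rangle\le C(\|e\|^2+h^2)$. Integration and Young's inequality yield
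$$\|e(s)\|^2+\int_0^sD\le Ch^2+C\int_0^s\big(\beta+\|\dot\ell_\rho\|\big)\big(\|e\|^2+h^2\big).$$
Lemma 1 bounds $\|\dot\ell_\rho\|$ in $L^1(I)$, and Gronwall's inequality finishes the proof. ■

*Proof of Theorem 2.* In case (ii), let $t$ be an $L^2$-Lebesgue point of $\dot u$ and $\dot R$. This excludes only a null set of times. By Lemma 2 and (8), $e/h$ and $\Delta R/h$ are bounded up to time $t$.

*Step 1: the linearized contact conditions.* Let $s_\rho\le t$ be times at which $u$ is differentiable, with $s_\rho\to t$. In case (i) take $s_\rho=t$. We claim that, at the times $s_\rho$,

- (a) $\langle\eta,e\rangle=o(h)$ for every $\eta\in F^*$ vanishing on $V$;
- (b) $\langle\Delta N,v\rangle=o(h)$ for every $v\in V$;
- (c) if $W(s_\rho)=o(h)$, then $\int_{\Gamma_2}\Delta\tau\,v_T=o(h)$ for every $v\in V$.

On a contact arc, $c\int_\gamma|e_N|\le\langle N,u_\rho\rangle\le Ch^2$ for small $\rho$. On a stick arc, (14) gives $c\int_\gamma|e_T|\le D_0+\int_0^tD\le Ch^2$, with a sum in place of the time integral in case (i). Hence every weak cluster point of $e(s_\rho)/h$ lies in $V$. This proves (a).

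Let $V_0$ consist of the bounded fields in $V$ that vanish near $Z$. It is dense in $V$. To see this, first replace $v$ by $v/\max(1,|v|/j)$ with $j$ large. Then multiply by logarithmic cut-offs around $Z$, using that points have zero $H^1$-capacity in the plane. Both operations multiply $v$ by a scalar function, so they preserve $V$.

It therefore suffices to prove (b) and (c) for $v\in V_0$. Finitely many arcs cover $\bar\Gamma_2\cap\operatorname{supp}v$. For small $\rho$ we thus have, on $\Gamma_2$,
$$|v_N|\le C_v|u_N(s_\rho)|,\qquad|v_T|\le C_v|\dot u_T(s_\rho)| .$$
The second inequality gives (c). The first says that $C_vu\pm v\in K$. By (2),
$$\langle N,v\rangle=0,\qquad|\langle N_\rho,v\rangle|\le C_v\langle N_\rho,u\rangle\le C_vg=O(h^2),\tag{15}$$
which gives (b).

*Step 2: reduction to $W(t)=o(h)$.* Suppose that $W(t)=o(h)$, and take $s_\rho=t$. Since $\|e\|=O(h)$, we have $a_\rho(e,w)=a(e,w)+o(h)$. Apply (a) to $a(w,\cdot)$, (b) to $\Pi r\in V$, and (c) to $w-\Pi w\in V$. All three terms of (12) are then $o(h)$, and Theorem 1 gives the result.

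In case (i), $W(t)\le D(t)\le Ch^2$, so the proof is complete.

*Step 3: $W(t)=o(h)$ in case (ii).* Put $\xi=\dot u(t)$ and $\eta=\dot R(t)$. Definition 2 gives $\xi\in V$. For $v\in V_0$, the function $\langle R(s),v\rangle$ is constant for $s\le t$ near $t$. Indeed, its normal part vanishes as in (15), and $\tau$ is constant on slip arcs. Hence $\eta$ vanishes on $V$, and in particular $\langle\eta,\xi\rangle=0$. Define
$$\Psi(s)=\langle\eta,e(s)\rangle+\langle\Delta R(s),\xi\rangle,\qquad\omega(s)=\|\dot u(s)-\xi\|+\|\dot R(s)-\eta\| .$$

For almost every $s$ and all $s'<s$, (2) and (3) give
$$\langle N_\rho(s)-N_\rho(s'),u_\rho(s)-u_\rho(s')\rangle\le0,\qquad\int_{\Gamma_2}\big(\tau_\rho(s)-\tau_\rho(s')\big)\dot u_{\rho T}(s)\le0 .$$
Divide by $(s-s')^2$ and $s-s'$, respectively, and let $s'\to s$. This gives $\langle\dot R_\rho,\dot u_\rho\rangle\le0$, which by (8) reads
$$\dot\Psi+\|\dot e\|_\rho^2+h\,\dot\ell_\rho(\dot e)+\langle\dot R,\dot u\rangle+\langle\dot R-\eta,\dot e\rangle+\langle\Delta\dot R,\dot u-\xi\rangle\le0 .$$
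Here $|\langle\dot R,\dot u\rangle|\le C(\omega+\omega^2)$ and $\|\Delta\dot R\|\le\|\dot e\|_\rho+h\|\dot\ell_\rho\|$. By (5) and Young's inequality,
$$\dot\Psi\le C\big(\omega+\omega^2+h^2\|\dot\ell_\rho\|^2\big).\tag{16}$$

Since $t$ is a Lebesgue point, we can choose $\lambda_\rho\to0$, with $\lambda_\rho/h\to\infty$ so slowly that $\int_{t-\lambda_\rho}^t(\omega+\omega^2)=o(h)$. As $\int_0^tW\le Ch^2$, there are times $s_\rho\in(t-\lambda_\rho,t)$ at which $u$ is differentiable and $W(s_\rho)\le Ch^2/\lambda_\rho=o(h)$.

Step 1 gives $\Psi(s_\rho)=o(h)$. Integrating (16) over $(s_\rho,t)$ then gives $\Psi(t)\le o(h)$.

Finally, $\xi_T=0$ on stick arcs and $\tau(t)=-\operatorname{sign}\xi_T$ on slip arcs. Hence $\int_{\Gamma_2}\Delta\tau(t)\,\xi_T=W(t)$. By (a) and (b) at time $t$, $\Psi(t)=W(t)+o(h)$. Since $W\ge0$, we conclude that $W(t)=o(h)$. ■

### 3.3. A counterexample

**Proposition 1.** *There are data satisfying the hypotheses of Lemma 1 of Myśliński (2012), with $I=(0,2)$, and a disc $U\subset\Omega$ with the following property. For all $x_0\in U$ and $t\in[1,2)$, the topological derivative exists and is positive, although $f(t)$ and $u(t)$ vanish on $U$. Thus the right-hand side of (M46) is zero, whatever the adjoint state and the sign of the first term.*

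*Proof.* *The data.* Let $\Omega=\{1<|x|<3\}$, with $\Gamma_0$ the inner circle, $\Gamma_2$ the outer circle and $\Gamma_1=\emptyset$. The material is homogeneous and isotropic with $\nu=3/7$, so that $\kappa=9/5$.

Let $\phi=(-c\chi_0,0)$, where $\chi_0\ge0$ is smooth, equals $0$ on $\Gamma_0$ and equals $1$ on $\Gamma_2$. For small $c>0$, this weight belongs to the class (M38).

Let $\zeta$ be generated in (9) by $\psi_1=z^2$ and $\psi_2=\kappa z^{-2}-2$, that is,
$$2G\zeta=\kappa(z^2-\bar z^{-2})-2(|z|^2-1).$$
It vanishes on $\Gamma_0$, so $\zeta\in H$. On $\Gamma_2$,
$$2G\zeta=32\,ie^{i\theta}\sin\theta,\qquad\sigma_N(\zeta)=\tfrac{92}{15}\cos\theta,\qquad\phi_N=-c\cos\theta .$$
Thus $\zeta$ belongs to $X=\{v\in F:v_N=0\text{ on }\Gamma_2\}$, and $a(\zeta,\Pi\phi)\ne0$.

Let $y$ be the orthogonal projection of $P\Pi\phi$ onto $X$. Then $y\in H$, because $F_0\subset X$. Also $y\ne0$, because $a(y,\zeta)=a(\Pi\phi,\zeta)$. Since $\mathbb P$ is invertible and $y$ is smooth in $\Omega$, there are a disc $U$ with $\bar U\subset\Omega$ and a symmetric matrix $\Sigma$ such that
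$$\Sigma:\mathbb P\sigma(y)>0\quad\text{on }U.$$

Choose $u^0,u^1\in F$, smooth on $\bar\Omega$, with $\sigma(u^0)=\Sigma$ and $u^1=0$ on $U$. On $\Gamma_2$ require, for $j=0,1$,
$$u^j_N=0,\qquad u^j_T=1,\qquad\sigma_N(u^j)=-1,\qquad\sigma_T(u^j)=j-1 .$$
This is possible because, once the trace is given, prescribing the traction amounts to prescribing the normal derivative.

Let $u(t)=(1-t)u^0+tu^1$ for $t\le1$, and $u(t)=u^1$ for $t\ge1$. Put $f=-\operatorname{div}\sigma(u)$. Then $u$ solves (1)–(3), with $A=S=\Gamma_2$ at every $t>0$. The data are smooth in space and Lipschitz in time, as the original hypotheses require. The Coulomb coefficient in those hypotheses does not enter the Tresca problem.

*The perturbed solution.* Fix $x_0\in U$ and take $\rho$ small. Let $e\in X$, independent of time and extended as in (5), solve
$$a_\rho(e,v)=-h\,\ell_\rho(0)(v)\qquad\forall v\in X.\tag{17}$$
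Then $\|e\|\le Ch$. We check that $u_\rho=u+d+e$ is a solution. Its reaction is given by (8) and vanishes on $F_0$. Hence the equilibrium equations and the condition on the hole hold.

In a fixed collar of $\Gamma_2$, the fields $v^j=d(j)+e$, $j=0,1$, solve the homogeneous Lamé system. They tend to zero in $H^1$ by (7). On $\Gamma_2$, by (8) and (17),
$$v^0_N=0,\qquad\sigma_T(v^0)=0,\qquad v^1=v^0 .$$
Boundary regularity shows that $v^0$, and then $v^1$, tend to zero with all derivatives near $\Gamma_2$. For $v^0$, the usual difference quotient proof applies with rotations about the centre of the annulus, which preserve the equation and its boundary conditions.

Since $d$ is affine on $[0,1]$ and constant afterwards, for small $\rho$ we have on $\Gamma_2$
$$u_{\rho N}=0,\qquad\sigma_N(u_\rho)\le-\tfrac12,\qquad u_{\rho T}>0,\qquad\dot u_\rho=0,$$
$$\tau_\rho(t)=-(1-t)^++\min(t,1)\,\sigma_T(v^1)\in[-1,1].$$
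Thus (1)–(3) hold.

This solution satisfies (13) with a constant $\beta$. Apply the proof of Lemma 2 to it and any other solution in $\Omega_\rho$. The terms containing $h$ are then absent, so the two solutions coincide.

*The derivative.* For $t\ge1$, both $u$ and $f$ vanish on $U$, so $\ell_\rho(t)=0$. By (17), $a_\rho(e,\cdot)$ vanishes on $F_0$. Using (8), $e\in X$ and $\|e\|\le Ch$, we get
$$J_\phi(\Omega_\rho)-J_\phi(\Omega)=a_\rho(e,P\Pi\phi)=a(e,y)+o(h)=-h\,\ell_\rho(0)(y)+o(h).$$
Since $f(0)=0$ on $U$, Lemma 1 gives
$$TJ_\phi(\Omega,x_0)=\Sigma:\mathbb P\sigma(y)(x_0)>0.\qquad■$$

In this example, the hole changes how far the boundary slips, and friction then locks that change in. The change persists after all stress around $x_0$ has been removed from the unperturbed body. At times $t>1$, every hypothesis of Theorem 2(ii) holds except that the stick condition fails near time $0$. The condition on the history therefore cannot be dropped.

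The sign error is a separate matter. In the same annulus, take a smooth time-independent $u\in F$ with $u=0$, $\sigma_N=-1$ and $\sigma_T=0$ on $\Gamma_2$, and put $f=-\operatorname{div}\sigma(u)$. Theorem 2(ii) applies with $w=P\Pi\phi\ne0$. We may choose $u$ so that $f\cdot w\ne0$ on a disc. There (M46) differs from the true value by $2f\cdot w$.

### 3.4. Necessary optimality condition

**Corollary 1.** *Let a Lipschitz domain $\Omega^\star$ minimize $J_\phi$ at a time $t$ at which Theorem 2 applies. Suppose that the bounds on the perimeter and on the number of components of the complement are not attained. Then*
$$f\cdot w-\frac1E\big(a_ua_w+2b_ub_w\cos2\delta\big)\ge0$$
*at almost every point of $\Omega'$ outside the closure of the fixed inner set.*

*Proof.* A small hole at such a point lowers the volume, adds one component to the complement and adds $2\pi\rho$ to the perimeter. The perforated domain is admissible, so the quotient in Definition 1 is nonnegative. Apply Theorem 2. ■

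At these points, (M99)–(M101) hold for the corrected derivative with $\mu_1=\mu_2=0$. If the perimeter bound is attained, cutting a hole alone is not admissible, and we make no claim.

## 4. Conclusions

The formula (M46) is false under its stated hypotheses, even after its sign is corrected. One explicit test function gives the corrected expression (6) and reduces its validity to the condition $Q_\rho=o(\rho^2)$. Monotonicity verifies this condition under the hypotheses of Theorem 2.

We have not proved that the derivative exists for degenerate contact, for general histories of slip, or for an advancing contact zone in continuous time. Proposition 1 shows that a formula covering general histories must involve the earlier states of the body.
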